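# Polynomial-time recovery of any unique gapped lattice ground state from a constant-radius, bounded-depth warm start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for warm starts typically provide gradients in a patch that shrinks as the system grows. Here we prove that a patch of constant radius suffices to reach the solution of gapped lattice problems. Consider any bounded finite-range Hamiltonian in fixed dimension with a unique ground state and a constant gap. Suppose that a local ansatz of bounded depth, acting on an arbitrary pure input, contains this state. We are given noiseless copies of the output of the ansatz, with every parameter within a sufficiently small constant of the solution. Their overlap with the ground state may be exponentially small. From these copies and the Hamiltonian alone, a polynomial-time quantum algorithm finds additional circuit layers that map the warm start to the ground state. It is given no preparation circuit, parent Hamiltonian or adiabatic path, and it assumes nothing about the phase of matter or the stability of the gap. Unless NP ⊆ BQP, the additional layers cannot be avoided, and the radius must depend on the gap.

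## I. Introduction

Warm starts are a leading proposal for avoiding barren plateaus [1] in variational quantum algorithms. Their usefulness depends on how accurate they must be. Mhiri *et al.* [2] proved that the loss has substantial variance in a patch of radius $1/(\sqrt m\,\mathrm{poly}(n))$ around a good minimum, for $m$ parameters and $n$ qubits. They argued that the precision of an initialization probably has to improve with problem size. They also asked for tools that control a whole trajectory from an initialization to a solution.

Later work obtains such trajectories from a given gapped path of Hamiltonians. Ref. [3] bounds the variance along the path, and Ref. [4] gives conditions under which gradient descent tracks it. Without a path one can use spectral filtering, whose cost is inversely proportional to the overlap with the ground state [5]. A fixed error per parameter generally makes this overlap exponentially small, a well-known obstacle to quantum advantage [6].

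Other routes need further assumptions. One can interpolate from a parent Hamiltonian of the warm start [7], but this parent must be known and the interpolation must stay gapped. Gap stability is proved only for special models, and can fail under arbitrarily weak perturbations [8]. For general gapped Hamiltonians, perturbation theory gives metastability instead [9]. Quantum imaginary time evolution [10] takes quasi-polynomial time, and assumes a bounded correlation length along the entire evolution.

In this work we show that precision need not improve with size for any gapped lattice Hamiltonian, provided the trainable part of the warm start has bounded depth and layers may be appended to it. The input state is arbitrary and the warm start is accessed only through copies. The ground state may therefore be topologically ordered, or have no known efficient circuit.

Our algorithm is a Newton iteration with $O(\log\log(n/\epsilon))$ rounds for error $\epsilon$. The main difficulty is to run each round in polynomial time. We do so by learning a Hamiltonian that need not be gapped, but behaves like a gapped parent of the warm start on the operators used in that round.

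## II. Preliminaries

*Gapped lattice Hamiltonians.* Let $\Lambda\subset\mathbb Z^D$ consist of $n$ sites of $q$ qubits each. Let $B(x,\ell)$ be the set of sites within $\ell^\infty$ distance $\ell$ of $x$. We write $\mathcal H(R,\Delta)$ for the Hamiltonians

$$H=\sum_{x\in\Lambda}h_x,\qquad \|h_x\|\le1,\qquad \operatorname{supp}h_x\subset B(x,R),$$

that have a unique ground state and a gap of at least $\Delta\in(0,1]$. The target Hamiltonian has ground state $\Omega$ and ground energy $E_0$. By grouping sites and rescaling, we may take its range to be $1$.

*Patches.* As in Ref. [2], the ansatz is

$$U(\boldsymbol\theta)=\prod_lV_l\,e^{-i\theta_{\mathcal S(l)}H_l},\qquad\|H_l\|\le1,$$

where the map $\mathcal S$ lets gates share parameters. It has depth $L$ if its factors form $L$ layers of disjoint gates, each on one site or two neighbouring sites. It acts on a pure input $\chi$, and the loss $\mathcal L(\boldsymbol\theta)$ is the energy of $U(\boldsymbol\theta)\chi$.

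A *solution* is a point $\boldsymbol\theta^*$ with $U(\boldsymbol\theta^*)\chi=\Omega$. Throughout, states are identified up to a phase. A *warm start of radius $r$* is any state

$$\psi=U(\boldsymbol\theta)\chi,\qquad\|\boldsymbol\theta-\boldsymbol\theta^*\|_\infty\le r.$$

Even for $\Omega=|0\rangle^{\otimes n}$, the warm start $(e^{-irX}|0\rangle)^{\otimes n}$ has fidelity only $\cos^{2n}r$.

## III. Main results

### A. Overview of the analysis

Section III B describes one Newton step informally, and Section III C states the convergence theorem. Section III D presents the learning result that makes the steps efficient. Section III E shows which features of the theorem are unavoidable.

Several ingredients come from earlier work. These are filtered Hamiltonian terms [11], quasi-adiabatic generators [12], superconvergent iterations for lattice systems [8], and the combination of clustering with Uhlmann's theorem [10, 13]. The learning procedure uses covariance matrices [14], random evolution times [15] and the relaxation method for linear inequalities [16].

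### B. Warm up: one Newton step

As far as local observables are concerned, $\psi\approx(1-iK)\Omega$, where $K$ is an unknown sum of local terms of size $\delta$. The gap allows us to write $H-E_0=\sum_xs_x$, where each $s_x$ is quasi-local and annihilates $\Omega$. The vector $s_x\psi$ has length of order $\delta$ and acts as an error syndrome.

Suppose we have local operators $T_x$ with

$$T_x\psi\approx s_x\psi,\qquad\|T_x\|\ll1. \tag{1}$$

Since $T_x$ is small, it acts on $\psi$ and on $\Omega$ in the same way to leading order. This gives

$$\sum_xT_x\Omega\approx-i(H-E_0)K\Omega .$$

Inverting $H-E_0$ above the gap yields a small quasi-local generator $Y$ with $Y\Omega\approx K\Omega$, up to a multiple of $\Omega$. The layer $e^{iY}$ then cancels the error to first order, although we never learn $K$.

The difficulty is Eq. (1). The obvious choice $T_x=s_x$ has norm of order one. Finding a small choice by tomography costs time exponential in the volume of its support. At logarithmic radius, this is superpolynomial for $D\ge2$.

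### C. Convergence from a patch of constant radius

**Theorem 1 (Constant-radius warm starts).** *Fix $D,q,L,\Delta$. There are a constant $r_0>0$ and a quantum algorithm with the following property. Let $H\in\mathcal H(1,\Delta)$, and let $\psi$ be a warm start of radius $r_0$ for a depth-$L$ ansatz that has a solution. Given $H$, $\epsilon\in(0,1)$ and $\mathrm{poly}(n,1/\epsilon)$ copies of $\psi$, the algorithm runs in time $\mathrm{poly}(n,1/\epsilon)$. With probability at least $1-\epsilon$, it outputs the description of a circuit that maps $\psi\otimes|0\rangle$ to within distance $\epsilon$ of $\Omega\otimes|0\rangle$.*

The algorithm is not told $\chi$, $\boldsymbol\theta$, $\boldsymbol\theta^*$ or the gates of the ansatz. The guarantee holds at every point of the patch, with arbitrary correlations between parameters.

Theorem 3 in Appendix C is more general and needs no exact solution. It asks only that $\psi$ differ from $\Omega$ by a weak quasi-local evolution, and that $\psi$ be the unique gapped ground state of some unknown finite-range Hamiltonian.

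### D. The role of parent Hamiltonians

The warm start is the gapped ground state of a rotated copy of $H$. If we knew this parent, we could build a local test that accepts $\psi$ and rejects its local excitations. Such a test is enough to solve Eq. (1).

Covariance methods [14] find Hamiltonians that have $\psi$ as an eigenvector. There may be many of these, and they need not be gapped. We avoid certifying a gap by demanding only one of its consequences: time averaging removes the fluctuations of an observable.

**Theorem 2 (Learning a substitute parent, Informal).** *Let $\psi$ be the unique gapped ground state of an unknown bounded combination of polynomially many known Pauli strings. Given copies of $\psi$ and polynomially many efficiently implementable observables of bounded norm, one can find in polynomial time a Hamiltonian $G$ built from the same strings with the following property. After averaging under $G$ for a logarithmic time, every listed observable has inverse-polynomially small variance in $\psi$.*

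If a candidate $G$ fails on some observable, the averaged observable creates an excitation that has low energy under $G$. Under the true parent, that excitation costs at least $\Delta$. This gives a measurable linear inequality that separates the candidate from the truth, and only polynomially many corrections can occur. The formal statement is Theorem 4.

### E. Fundamental limitations

**Proposition 1.**

*(a) Let $1/\mathrm{poly}(n)\le r\le1/10$. Given a point within radius $r$ of a solution, it is NP-hard to find parameters of the same ansatz with $\mathcal L-E_0\le10^{-3}r^4$. This holds for $\Delta=1$ and three layers of single-qubit gates with shared parameters.*

*(b) Take $D=2$ and suitable absolute constants $q,L$. For every fixed $r\in(0,1)$ there is a constant $\Delta>0$ such that an algorithm as in Theorem 1, for radius $r$ and gap $\Delta$, would imply NP ⊆ BQP.*

The proof is in Appendix D. Part (a) is a warm-started counterpart of the hardness of training [17], and explains why we enlarge the circuit. Part (b) shows that no single radius works for all gaps.

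## IV. Discussion

For gapped lattice problems, the precision required of a bounded-depth warm start is set by local quantities: the gap, the depth and the dimensions of the lattice and its sites. The number of sites and the global overlap play no role. The theorem supplies a full trajectory to the solution, but in general this trajectory has to leave the original ansatz.

Our result does not address the conjecture of Ref. [2] on variances in constant-radius patches of barren plateau landscapes. The algorithm is not gradient descent, it requires noiseless operations, and its constants and polynomial degree are not optimized. We leave open whether polynomial time is possible when the warm start also suffers incoherent noise at a constant rate, or when the interaction graph has exponential volume growth.

## Appendix A: Notation

| Symbol | Definition |
|---|---|
| $c,C$ | Positive constants depending only on $D,q,R,\Delta$, which may change between uses |
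| $\langle A\rangle_\psi$ | Expectation of $A$ in $\psi$ |
| $\mathrm{sd}_\psi(A)$ | $\lVert(A-\langle A\rangle_\psi)\psi\rVert$, a seminorm in $A$ |
| $\lVert A\rVert_{x,b}$ | The least $a\ge\lVert A\rVert$ such that, for every $\ell\ge0$, $A$ is within $ae^{-\sqrt{\ell/b}}$ of an operator on $B(x,\ell)$ |
| $\lVert K\rVert_b$ | $\max_x\lVert K_x\rVert_{x,b}$, for a sum $K=\sum_xK_x$ with specified terms |
| Range of a circuit | The sum over its layers of the largest gate diameter in the layer |

The norm $\|A\|_{x,b}$ is nonincreasing in $b$. It is at most $e\|A\|$ when $A$ is supported on $B(x,b)$.

A **$(\delta,b)$-rotation** is a unitary $\mathcal U=\mathcal U(1)$, where $\partial_s\mathcal U(s)=-iK(s)\mathcal U(s)$ and $\mathcal U(0)=1$. Here $K(s)$ has piecewise continuous Hermitian terms and $\|K(s)\|_b\le\delta$. Its *mean generator* is $\bar K=\int_0^1K(s)\,ds$. The inverse is again a $(\delta,b)$-rotation. A product of $k$ such rotations is a $(k\delta,b)$-rotation, and their mean generators add.

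## Appendix B: Preliminaries

### 1. General preliminaries

In the following known results, $A$ is supported on a set $X$, and $Y$ is supported at distance at least $d$ from $X$.

**Fact 1 (Lieb–Robinson bound [18]).** Under a Hamiltonian with bounded terms of bounded range,

$$\|[A(t),Y]\|\le C|X|\,\|A\|\,\|Y\|\,e^{C|t|-cd}.$$

Restricting the Hamiltonian to the $d$-neighbourhood of $X$ changes $A(t)$ by at most $C|X|\,\|A\|e^{C|t|-cd}$.

**Fact 2 (Decaying interactions [18]).** Suppose a time-dependent Hamiltonian has one term for each ball $B(y,j)$, of norm at most $Ce^{-\sqrt j}$. For times up to $1$, the evolved $A$ is within $C|X|\,\|A\|e^{-c\sqrt d}$ of an operator on the $d$-neighbourhood of $X$. The constants do not depend on the dimension of a site.

**Fact 3 (Clustering [19]).** For $H\in\mathcal H(R,\Delta)$,

$$|\langle AY\rangle_\Omega-\langle A\rangle_\Omega\langle Y\rangle_\Omega|\le C|X|\,\|A\|\,\|Y\|\,e^{-cd}.$$

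**Fact 4 (Block-encodings [20]).** A circuit $u$ encodes $A$ with normalization $\alpha$ if $A=\alpha\langle0|u|0\rangle$, where $|0\rangle$ is the state of its ancillas. Products multiply normalizations. Linear combinations add them, weighted by the moduli of the coefficients. For Hermitian $A$, the evolution $e^{iAt}$ can be implemented to error $\eta$ with $O(1+\alpha|t|+\log(1/\eta))$ controlled uses of $u$ and $u^\dagger$.

*Filters.* Fix an explicit real function $g$ of Gevrey order $3/2$ that equals $0$ below $\Delta/2$ and $1$ above $\Delta$. With $\hat f(\omega)=\int f(t)e^{i\omega t}dt$, set

$$\hat f_1(\omega)=1-g(|\omega|),\qquad\hat f_2(\omega)=g(\omega)/\omega .$$

Both lie in $L^2$, and for $k\ge1$ their $k$th derivatives have $L^1$ norm at most $C^{k+1}k!^{3/2}$. Hence $|f_i(t)|\le Ce^{-c|t|^{2/3}}$ for $|t|\ge1$, and $\int|f_i(t)|e^{\sqrt{|t|}}dt\le C$.

Define $\mathcal P(A)=\int f_1(t)e^{iHt}Ae^{-iHt}dt$, and define $\mathcal J(A)$ in the same way using $f_2$. Then $\mathcal P$ preserves Hermiticity, $\mathcal P(H)=H$, and

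$$\mathcal P(A)\Omega=\langle A\rangle_\Omega\,\Omega,\qquad\mathcal J(A)\Omega=\hat f_2(H-E_0)A\Omega,\qquad\mathcal J(A)^\dagger\Omega=0. \tag{B1}$$

### 2. Preliminaries for the main proofs

**Lemma 1 (Locality estimates).** *Let $b\ge1$ be an integer, and let $\mathcal U$ be a $(\delta,b)$-rotation with $\delta b^D\le1$.*

*(a) For any sum $K$, we have $\|[K,A]\|_{x,Cb}\le Cb^D\|K\|_b\|A\|_{x,b}$.*

*(b) We have $\|\mathcal U^\dagger A\,\mathcal U-A\|_{x,Cb}\le C\delta b^D\|A\|_{x,b}$, and*

$$\|\mathcal U^\dagger A\,\mathcal U-A-i[\bar K,A]\|\le C\delta^2b^{2D}\|A\|_{x,b}.$$

*(c) Both $\|\mathcal P(A)\|_{x,Cb}$ and $\|\mathcal J(A)\|_{x,Cb}$ are at most $C\|A\|_{x,b}$.*

*(d) We have $\|A\|_{x,10^4b}\le\|A\|^{0.99}\|A\|_{x,b}^{0.01}$.*

*(e) $\mathcal U$ is also a $(\|\bar K\|_b+C\delta^2b^D,\,Cb)$-rotation.*

*Proof.* (a) Normalize both norms to $1$. Truncating $K_y$ and $A$ at radius $|x-y|/3$ gives $\|[K_y,A]\|\le Ce^{-\sqrt{|x-y|/(3b)}}$. These bounds sum to at most $Cb^D$. To approximate the commutator on $B(x,\ell)$, drop the terms with $|x-y|>\ell/2$ and truncate the remaining operators at radius $\ell/2$. The error is at most $C(b+\ell)^De^{-c\sqrt{\ell/b}}\le Cb^De^{-\sqrt{\ell/(Cb)}}$.

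(b) By telescoping, $K_y(s)$ is a sum of Hermitian terms on the balls $B(y,jb)$, with norms at most $C\delta e^{-\sqrt j}$. Regard cubes of side $b$ as single sites. Since $\delta b^D\le1$, Fact 2 applies. Truncating $A$ at radius $\ell/2$ before evolving it shows that

$$\|\mathcal U(s)^\dagger A\,\mathcal U(s)\|_{x,Cb'}\le C\|A\|_{x,b'}\qquad(b'\ge b).$$

Now use (a) in the identity $\mathcal U^\dagger A\,\mathcal U-A=\int_0^1\mathcal U(s)^\dagger\, i[K(s),A]\,\mathcal U(s)\,ds$. Applying the identity once more to the integrand gives the second bound.

(c) Truncate $A$ at radius $\ell/2$, and use Fact 1 for $|t|\le c\ell$. The remaining times have weight at most $Ce^{-\sqrt{c\ell}}$.

(d) The approximation error on $B(x,\ell)$ is bounded both by $\|A\|$ and by $\|A\|_{x,b}e^{-\sqrt{\ell/b}}$. Take the weighted geometric mean.

(e) Let $\mathcal U_v(s',s)$ be the propagator of $vK$, for $v\in[0,1]$. The path $v\mapsto\mathcal U_v(1,0)$ joins $1$ to $\mathcal U$. By Duhamel's formula its generator is

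$$\int_0^1\mathcal U_v(1,s)K(s)\,\mathcal U_v(1,s)^\dagger ds .$$

By (b), this differs from $\bar K$ by at most $C\delta^2b^D$ in the norm $\|\cdot\|_{Cb}$. ∎

**Lemma 2 (Small vectors come from small operators).** *If $\|A\|_{x,b}\le1$ and $\|A\Omega\|\le\mu\le1$, then there is an operator $A'$ with $A'\Omega=A\Omega$ and $\|A'\|_{x,Cb}\le C\mu^{0.99}$.*

*Proof.* First let $O$ be supported on $B(x,\ell)$. Let $\rho$ and $\rho'$ be the marginals of the vectors $O\Omega$ and $\|O\Omega\|\,\Omega$ outside $B(x,2\ell)$. Fact 3, applied to $O^\dagger O$, gives $\|\rho-\rho'\|_1\le C\|O\|^2e^{-c\ell}$. By Uhlmann's theorem and the Powers–Størmer inequality, some unitary $u$ on $B(x,2\ell)$ satisfies

$$\big\|O\Omega-\|O\Omega\|\,u\Omega\big\|\le\|\sqrt\rho-\sqrt{\rho'}\|_2\le\|\rho-\rho'\|_1^{1/2}\le C\|O\|e^{-c\ell}. \tag{B2}$$

We may assume that $\mu$ is below a small constant, since otherwise $A'=A$ works. Set

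$$\ell_j=2^jb\ln^2(1/\mu),\qquad\eta_j=e^{-\sqrt{\ell_j/b}}=\mu^{2^{j/2}},$$

and choose $A_j$ on $B(x,\ell_j)$ within $\eta_j$ of $A$. Starting from $A'_0=0$, define

$$\mu_j=\|(A_j-A'_j)\Omega\|,\qquad A'_{j+1}=A'_j+\mu_ju_j,$$

where $u_j$ is given by (B2) for $O=A_j-A_j'$. Then $A'_j$ is supported on $B(x,\ell_j)$ and $\mu_0\le2\mu$. By induction, $\|A_j'\|\le1$ and

$$\mu_{j+1}\le2\eta_j+Ce^{-c\ell_j}\le3\eta_j .$$

Thus $A'=\lim_jA'_j$ exists, with $A'\Omega=A\Omega$ and $\|A'\|\le C\mu$. Also $\|A'-A'_j\|\le C\eta_{j-1}$ for $j\ge1$. These two bounds give $\|A'\|_{x,4b}\le C$, and Lemma 1(d) completes the proof. ∎

## Appendix C: Convergence guarantees

### 1. Summary of the key technical results

**Theorem 3 (Recovery from a weak rotation, Formal).** *Fix $D,q,R,\Delta$. There is $\delta_0>0$ such that the conclusion of Theorem 1 holds whenever $H\in\mathcal H(R,\Delta)$ and:*

1. *$\psi=\mathcal U\Omega$ for an unknown $(\delta_0,R)$-rotation $\mathcal U$;*
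2. *$\psi$ is the ground state of an unknown member of $\mathcal H(R,\Delta)$.*

For the learning result, let $P_1,\dots,P_p$ be Pauli strings and let $G(\xi)=\sum_j\xi_jP_j$ for $\xi\in[-1,1]^p$. Given $\zeta\in(0,1)$, put $k=\lceil\log_2(16/\zeta)\rceil$. Let $t$ be a sum of $k$ independent uniform variables on $[-4/\Delta,4/\Delta]$, so that $|t|\le t_{\max}=4k/\Delta$. Define

$$\mathcal P_\xi(A)=\mathbb E_t\,e^{iG(\xi)t}Ae^{-iG(\xi)t}.$$

**Theorem 4 (Learning a substitute parent, Formal).** *Suppose $\psi$ is the unique ground state of some $G(\xi^*)$, with gap at least $\Delta$. Let $A_1,\dots,A_J$ be Hermitian contractions that can be block-encoded with normalization $1$ and error $\eta$ in time $\mathrm{poly}(n,1/\eta)$. From copies of $\psi$ one can find $\xi\in[-1,1]^p$ with*

$$\mathrm{sd}_\psi\big(\mathcal P_\xi(A_i)\big)\le\zeta\qquad\text{for all }i.$$

*For failure probability $\epsilon$, the running time is polynomial in $n,p,J,1/\zeta,1/\Delta$ and $\log(1/\epsilon)$.*

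### 2. Proof overview

We first prove Theorem 4. For Theorem 3, we use it to construct local tests, and from these the operators $T_x$ of Eq. (1). We then show that one correction layer turns a $(\delta,b)$-rotation into a $(\delta^{4/3},\kappa b)$-rotation for a constant $\kappa$. Each round multiplies the size of a gate by $\mathrm{poly}(1/\delta)$, with no factor of $n$. This keeps the total cost polynomial.

### 3. Proof of Theorem 4

We maintain a candidate $\xi$, initially $0$. Whenever it fails, we find a vector $w$ for which $w\cdot(\xi^*-\xi)$ is at least inverse polynomial. Put $\sigma=\Delta\zeta/(112\,p\,t_{\max})$.

*1. A candidate with large energy variance.* Let

$$\Gamma_{jl}=\operatorname{Re}\langle P_jP_l\rangle_\psi-\langle P_j\rangle_\psi\langle P_l\rangle_\psi .$$

Then $\xi^T\Gamma\xi=\mathrm{sd}_\psi(G(\xi))^2$ and $\Gamma\xi^*=0$. If $\xi^T\Gamma\xi\ge\sigma^2/2$, the vector $w=-\Gamma\xi$ satisfies $w\cdot(\xi^*-\xi)\ge\sigma^2/2$.

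*2. A candidate that fails on an observable.* Suppose instead that $\mathrm{sd}_\psi(G(\xi))\le\sigma$, and that $\beta=\mathrm{sd}_\psi(\mathcal P_\xi(A_i))\ge\zeta/2$ for some $i$. Set

$$G=G(\xi)-\langle G(\xi)\rangle_\psi,\qquad A=A_i-\langle\mathcal P_\xi(A_i)\rangle_\psi,\qquad O=\mathcal P_\xi(A).$$

Then $O$ is Hermitian, $O\psi\perp\psi$ and $\|O\psi\|=\beta$. Define $w_j=\operatorname{Re}\langle O[P_j,O]\rangle_\psi$. The gap of the true parent gives

$$w\cdot\xi^*\ge\Delta\beta^2 .$$

To bound $w\cdot\xi$, consider $\lambda(\omega)=\mathbb E\,e^{i\omega t}=\operatorname{sinc}^k(4\omega/\Delta)$. Treating $|\omega|\le\Delta/2$ and $|\omega|>\Delta/2$ separately shows that

$$|\omega\lambda(\omega)|\le\tfrac\Delta2\big(|\lambda(\omega)|+2^{-k}\big).$$

Since $\|G\psi\|\le\sigma$ and $\|A\|\le2$, the vector $O\psi$ is within $2t_{\max}\sigma$ of $\lambda(G)A\psi$. Using $\|G\|\le2p$, we obtain

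$$\begin{aligned}\|[G,O]\psi\|&\le\tfrac\Delta2\big(\beta+2t_{\max}\sigma+2^{1-k}\big)+4p\,t_{\max}\sigma+2\sigma\\&\le\tfrac58\Delta\beta+7p\,t_{\max}\sigma\le\tfrac34\Delta\beta .\end{aligned}$$

Hence $w\cdot\xi\le\frac34\Delta\beta^2$, and so $w\cdot(\xi^*-\xi)\ge\Delta\zeta^2/16$.

*3. Counting the updates.* The variances and the entries of $w$ are built from expectations of products of block-encoded operators. Hadamard tests estimate them to inverse-polynomial accuracy. This is enough to certify that Step 1 applies, that Step 2 applies, or that all required bounds hold. In the last case we stop.

Otherwise, let $m=\min(\sigma^2/2,\Delta\zeta^2/16)$ and estimate each entry of $w$ to accuracy $m/(4p)$. The estimate $\tilde w$ satisfies $\tilde w\cdot(\xi^*-\xi)\ge m/2$ and $\|\tilde w\|\le w_{\max}:=9p^{3/2}$. Replace $\xi$ by the projection of $\xi+m\tilde w/(2w_{\max}^2)$ onto the cube. This lowers $\|\xi-\xi^*\|^2$ by at least $m^2/(4w_{\max}^2)$. Its initial value is at most $p$, so there are only polynomially many updates. Repetition and a union bound control the failure probability. ∎

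### 4. Proof of Theorem 3

At the start of a round we have a known circuit $W$ of range at most $b$ such that

$$\phi:=W\psi=\mathcal U\Omega,\qquad\mathcal U\text{ is a }(\delta,b)\text{-rotation},\qquad\ln^3(1/\delta)\le b\le\delta^{-\gamma}. \tag{C1}$$

Here $b$ is an integer and $\delta\le\delta_0$. The constants $\gamma$ and then $\delta_0$ are chosen sufficiently small after all other constants.

We write $a\lesssim a'$ for $a\le Cb^Ca'$. A quantity bounded by $Cb^C\delta^{-C}e^{-c\sqrt b}$ is called *negligible*. By (C1), it is at most $\delta^{10}$.

*1. Syndromes.* Let $s_x=\mathcal P(h_x)-\langle h_x\rangle_\Omega$. By (B1) and Lemma 1(c),

$$s_x=s_x^\dagger,\qquad s_x\Omega=0,\qquad\sum_xs_x=H-E_0,\qquad\|s_x\|_{x,b}\le C.$$

Lemma 1(b) gives

$$\|\mathcal U^\dagger s_x\,\mathcal U-s_x-i[\bar K,s_x]\|\lesssim\delta^2. \tag{C2}$$

Therefore $\|s_x\phi\|\lesssim\delta$. Also $|\langle s_x\rangle_\phi|\lesssim\delta^2$, because $\langle[\bar K,s_x]\rangle_\Omega=0$.

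In $\mathcal P(h_x)$, keep only the times $|t|\le cb$ and the terms of $H$ inside $B(x,b)$. The change is negligible. Measure the mean of the resulting operator in $\phi$ to accuracy $\delta^2$, and subtract it. This gives a known Hermitian operator $\tilde s_x$ on $B(x,b)$ with $\|\tilde s_x-s_x\|\lesssim\delta^2$.

Put $\alpha=2\|f_1\|_1+1$ and $z_x=W^\dagger\tilde s_xW/\alpha$. This is a Hermitian contraction on $B(x,2b)$, and $\mu_x:=\|z_x\psi\|\lesssim\delta$.

*2. Local tests.* For each site $y$, list the Pauli strings on $B(y,R)$ and call $y$ their anchor. There are $p=O(n)$ strings in all, and assumption 2 supplies $\xi^*$. Apply Theorem 4 with $\zeta=\delta^4$ to the list of all $P_j$ and all $z_x^2$. Write $G=G(\xi)$ for the result, and note that $t_{\max}\le C\ln(1/\delta)$.

Fix $x$. Let $G_{\rm in}$ be the part of $G$ anchored in $B(x,4b)$, and let $F_0=\mathcal P_\xi(G_{\rm in})$. By subadditivity, $\mathrm{sd}_\psi(F_0)\lesssim\delta^4$.

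Define $F$ by computing this average with only the terms of $G$ inside $B(x,6b)$, and subtracting its mean in $\psi$, measured to accuracy $\delta^4$. By Fact 1, $F-F_0$ is a scalar plus a negligible operator. Hence $\|F\psi\|\lesssim\delta^4$.

Since $\mathcal P_\xi(G)=G$, the difference $G-F_0$ is the sum of the terms $\xi_j\mathcal P_\xi(P_j)$ anchored outside $B(x,4b)$. By Fact 1, its commutator with $e^{iGt}z_x^2e^{-iGt}$ is negligible for $|t|\le t_{\max}$. Duhamel's formula then shows that

$$e^{iFt}z_x^2e^{-iFt}-e^{iGt}z_x^2e^{-iGt}$$

is negligible for these times.

Set $\Pi=\mathbb E_t\,e^{iFt}$, a Hermitian contraction on $B(x,6b)$. The preceding estimates give

$$\|\Pi\psi-\psi\|\lesssim\delta^4,\qquad\|\Pi z_x^2\psi-\mathcal P_\xi(z_x^2)\psi\|\lesssim\delta^4 .$$

By the choice of $\xi$, the vector $\mathcal P_\xi(z_x^2)\psi$ is within $\delta^4$ of a multiple of $\psi$. Taking the inner product with $\psi$ identifies that multiple, and we conclude that

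$$\|\Pi z_x^2\psi-\mu_x^2\psi\|\lesssim\delta^4. \tag{C3}$$

*3. Small operators with the right syndromes.* Let $M=z_x\Pi$ and $N=\lceil\delta^{-3/2}\rceil$. Define

$$T_x=\alpha\,WM(1-M^\dagger M)^NW^\dagger,$$

which is supported on $B(x,7b)$. Since $\sqrt y\,(1-y)^N\le N^{-1/2}$ on $[0,1]$, we have $\|T_x\|\le\alpha\delta^{3/4}$.

By Step 2, $\|(M^\dagger M-\mu_x^2)\psi\|\lesssim\delta^4$. Telescoping gives

$$\|M(1-M^\dagger M)^N\psi-(1-\mu_x^2)^Nz_x\psi\|\lesssim N\delta^4 .$$

Replacing the factor $(1-\mu_x^2)^N$ by $1$ costs at most $N\mu_x^3\lesssim\delta^{3/2}$. Thus

$$\|T_x\|\le C\delta^{3/4},\qquad\|(T_x-s_x)\phi\|\lesssim\delta^{3/2}. \tag{C4}$$

*4. The correction layer.* Put $Y_x^0=i\mathcal J(T_x)-i\mathcal J(T_x)^\dagger$. Keeping only the times $|t|\le cb$ and the terms of $H$ inside $B(x,8b)$ changes it negligibly. Step 7 gives a circuit that exactly encodes a Hermitian operator $Y_x$ on $B(x,8b)$ with $\|Y_x-Y_x^0\|\le\delta^2$.

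Partition the lattice into cubes of side $17b$, and colour them by the parities of their coordinates. To each cube assign the gate $\exp(i\sum_{x\in\text{cube}}Y_x)$. Gates of the same colour have disjoint supports. Let $Q$ apply the $2^D$ colours in turn. Its range is at most $33\cdot2^Db$.

*5. Contraction.* Let $A_x=T_x-i[\bar K,s_x]$. By Lemma 1(b), $\|\mathcal U^\dagger T_x\,\mathcal U-T_x\|\lesssim\delta^{7/4}$. Together with (C2) and (C4), this gives $\|A_x\Omega\|\lesssim\delta^{3/2}$.

Also $\|A_x\|_{x,Cb}\lesssim\delta^{3/4}$, so this norm is at most $1$. Lemma 2 therefore provides $A_x'$ with

$$A_x'\Omega=A_x\Omega,\qquad\|A_x'\|_{x,Cb}\lesssim\delta^{1.485}.$$

Put $Z_x=i\mathcal J(A'_x)-i\mathcal J(A'_x)^\dagger$, and write $Y,Y^0,Z$ for the sums over $x$. We have $(T_x-A_x')\Omega=-is_x\bar K\Omega$ exactly. So (B1) gives

$$(Y^0-Z)\Omega=\hat f_2(H-E_0)\,(H-E_0)\,\bar K\Omega=\bar K\Omega-\langle\bar K\rangle_\Omega\,\Omega .$$

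Hence $\Omega$ is an exact eigenvector of the Hermitian sum $S=\bar K-Y^0+Z$. Up to a phase,

$$Q\phi=\mathcal U'\Omega,\qquad\mathcal U'=Q\,\mathcal U\,e^{iS}.$$

The operator $S$ appears only in the analysis.

The unitary $\mathcal U'$ is a product of $2^D+2$ rotations, so it is an $(a,Cb)$-rotation with $a\lesssim\delta^{3/4}$. Term by term, its mean generator is

$$-Y+\bar K-S=(Y^0-Y)-Z .$$

By Lemma 1(c) and (d), this has norm $\lesssim\delta^{1.485}$ at scale $Cb$. Lemma 1(e) now shows that $\mathcal U'$ is a $(\delta',\kappa b)$-rotation, for a constant $\kappa$ and

$$\delta'\lesssim\delta^{1.485}+\delta^{3/2}.$$

For small $\gamma$ and $\delta_0$, this gives $\delta'\le\delta^{4/3}$. Enlarge $\kappa$ to an integer that is at least $33\cdot2^D+1$. Then $QW$ has range at most $\kappa b$.

*6. Iteration.* Set

$$W_0=1,\qquad b_0=\lceil\ln^3(1/\delta_0)\rceil,\qquad\delta_k=\delta_0^{(4/3)^k},\qquad b_k=\kappa^kb_0 .$$

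For small $\delta_0$ we have $b_0\ge R$, and both inequalities in (C1) hold for every $k$. Steps 1 to 5 therefore produce circuits $W_{k+1}=Q_kW_k$ that satisfy (C1) in every round.

A $(\delta_k,b_k)$-rotation is within $n\delta_k$ of the identity. We stop at the first $k$ with $n\delta_k\le\epsilon/2$. This takes $O(\log\log(n/\epsilon))$ rounds, and every executed round has $1/\delta_k\le2n/\epsilon$.

*7. Cost.* Let $g_k$ bound the size of the circuits that encode the operators $Y_x$ in rounds $0,\dots,k$, with $g_{-1}=1$. By Fact 4, a gate from any of these rounds can be implemented to error $\eta$ at cost $g_k\,\mathrm{poly}(b_k,\log(1/\eta))$.

In round $k$, each conjugation by $W$ involves only the $\mathrm{poly}(b_k)$ gates inside $B(x,7b_k)$. We replace each truncated time integral by a sum over intervals of length $\mathrm{poly}(\delta_k)$, with weights computed by quadrature. This is accurate because the evolved operators have time derivatives of size $\mathrm{poly}(b_k)$. Fact 4 then encodes $z_x$, $\Pi$ and $M$ with normalization $1$, to any accuracy $\mathrm{poly}(\delta_k)$.

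If $u$ encodes $M$, then

$$1-M^\dagger M=\langle0|\,u^\dagger\,(1-|0\rangle\langle0|)\,u\,|0\rangle .$$

So this operator and its $N$th power also have normalization $1$. Consequently $T_x$ and the truncated $Y_x^0$ can be encoded with constant normalization. Averaging the final encoding with its adjoint makes the encoded operator exactly Hermitian, and this operator is the $Y_x$ of Step 4. No part of this circuit grows with $n$. Therefore

$$g_k\le\delta_k^{-C}g_{k-1}\le\prod_{j\le k}\delta_j^{-C}\le\delta_k^{-4C}=\mathrm{poly}(n/\epsilon).$$

In particular, the operators $z_x^2$ meet the requirement of Theorem 4, with size parameter $n/\epsilon$. The measurements and the learning procedure take polynomial time. They return only classical numbers, so their cost does not enter the recursion for $g_k$.

Finally, compile the polynomially many gates of the last $W_k$ to total error $\epsilon/2$. A union bound over all estimates gives the stated success probability. ∎

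### 5. Proof of Theorem 1

Let $R=2L+1$ and $\mathcal U=U(\boldsymbol\theta)U(\boldsymbol\theta^*)^\dagger$, so that $\psi=\mathcal U\Omega$. Then $\mathcal UH\,\mathcal U^\dagger\in\mathcal H(R,\Delta)$ has ground state $\psi$, which is assumption 2 of Theorem 3.

Now move the parameters along the segment from $\boldsymbol\theta^*$ to $\boldsymbol\theta$. The generator has one term per gate. That term is $H_l$ conjugated by the later gates and multiplied by a number of modulus at most $r$. Anchor it at a site of its gate. It is supported within distance $L$ of that site, and each site anchors at most $L$ terms. Thus $\mathcal U$ is an $(eLr,R)$-rotation, and $r_0=\delta_0/(eL)$ suffices. ∎

## Appendix D: Proof of Proposition 1

*(a)* Take a satisfiable instance of positive 1-in-3 SAT. Use one qubit per variable and one per clause, with input $|0\cdots0\rangle$ and $H=\sum_x|1\rangle\langle1|_x$. Apply $e^{-i\theta_iX}e^{-i(\theta_i-r)Z}e^{i\theta_iX}$ to the qubit of variable $i$. Apply $e^{-i(\theta_i+\theta_j+\theta_k-r)X}$ to the qubit of clause $(i,j,k)$. Then

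$$\mathcal L(\boldsymbol\theta)=\sum_i\sin^2(2\theta_i)\sin^2(\theta_i-r)+\sum_{(i,j,k)}\sin^2(\theta_i+\theta_j+\theta_k-r).$$

A satisfying assignment multiplied by $r$ is a solution, so $\boldsymbol\theta=0$ is within radius $r$ of one.

Suppose $\mathcal L(\boldsymbol\theta)\le10^{-3}r^4$. Let $d_0$ and $d_1$ be the distances of $\theta_i$ from $0$ and from $r$, modulo $\pi/2$. Then $d_0+d_1\ge r$ and $\frac2\pi d_0d_1\le10^{-3/2}r^2$. So one of the two distances is at most $r/10$, and we round $\theta_i$ accordingly. A violated clause would have its angle at distance at least $0.7r$ from every multiple of $\pi/2$. It would contribute more than $10^{-3}r^4$ to the loss. Hence the rounded assignment is satisfying.

*(b)* By Ref. [21] and the Cook–Levin tableau, it suffices to solve constraint problems on a square grid with a fixed alphabet $\Sigma$, constraints on adjacent pairs, and a unique solution.

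Replace each variable by an $\ell\times\ell$ block of sites joined by equality constraints. Encode $a\in\Sigma$ as $|a\rangle_r=\cos r\,|0\rangle+\sin r\,|a\rangle$. These vectors are linearly independent. On each edge, place one half of the projector onto the orthogonal complement of the span of the allowed pairs.

The zero-energy space is spanned by the encoded solutions, so the unique ground state is $\bigotimes_x|a_x\rangle_r$. Measuring $O(\log n)$ copies of it reveals the solution. The state $|0\cdots0\rangle$ is a warm start of radius $r$ for the ansatz with $|\Sigma|$ layers of on-site rotations in the planes spanned by $|0\rangle$ and $|a\rangle$.

It remains to bound the gap. For a pair $e$ of adjacent blocks, let $\Pi_e$ project onto the zero-energy space of the terms inside them. There are finitely many types of pair, so

$$H\ge c_{r,\ell}\,H',\qquad H'=\sum_e(1-\Pi_e),$$

for some $c_{r,\ell}>0$, and $H$ and $H'$ have the same kernel.

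Block states for distinct letters have overlap $\cos^{2\ell^2}r$, which tends to $0$ as $\ell$ grows. For orthonormal block states, $\Pi_e\Pi_f$ would equal the projector $\Pi_e\wedge\Pi_f$ onto the intersection of the ranges. For large $\ell$ we therefore have $\|\Pi_e\Pi_f-\Pi_e\wedge\Pi_f\|\le1/12$ whenever $e$ and $f$ share a block. Lemma 6.3 of Ref. [22] turns this into

$$\{1-\Pi_e,\,1-\Pi_f\}\ge-\tfrac1{12}\,(2-\Pi_e-\Pi_f).$$

Each pair meets at most six others, and the projectors of disjoint pairs commute. Hence $H'^2\ge H'/2$, and $H$ has a gap of at least $c_{r,\ell}/2$, independently of $n$. ∎
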